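# Fixed-step splitting for singularities of inclusion problems in symmetric Hadamard manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Mann-type forward–backward method for a solvable inclusion $\mathbf 0\in(A+B)(p)$ on a symmetric Hadamard manifold, such as a hyperbolic space or the cone of positive definite matrices. The field $A$ is $\alpha$-inverse-strongly-monotone on the whole manifold, and $B$ is monotone with everywhere defined resolvents. The forward step need not be nonexpansive. Nevertheless, the method converges from every starting point if the relaxation parameters stay away from $1$ and the steps lie in a compact subinterval of $(0,c\alpha]$ and have square-summable increments. The constant $c>0$ depends only on the dimension. For a constant step, the smallest of the first $n$ residuals is $O(n^{-1/2})$, with no curvature factor. Some restriction on the variation of the steps is necessary: in the hyperbolic plane, switching between any two distinct step sizes can destroy convergence.

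**MSC:** 47H05; 47J25; 53C35; 90C25

**Keywords:** Hadamard manifolds; Symmetric spaces; Inclusion problems; Inverse-strongly-monotone vector field; Forward–backward splitting

## 1 Introduction

Given a single-valued operator $A$ and a maximal monotone operator $B$ on a Hilbert space, consider the problem of finding $p$ with
$$\mathbf 0\in(A+B)(p).\tag{1}$$
Composite convex minimization and variational inequalities have this form. The iteration $p_{n+1}=(I+\lambda B)^{-1}(p_n-\lambda Ap_n)$ goes back to 1979 [1, 2]. If (1) is solvable and $A$ is $\alpha$-inverse-strongly-monotone, it converges weakly for $0<\lambda<2\alpha$. The proof rests on the nonexpansiveness of $I-\lambda A$ [3].

Li et al. [4, 5] developed the theory of monotone vector fields and their resolvents $J^B_\lambda$ on Hadamard manifolds. In 2021, Chaipunya, Khammahawong and Kumam [6] defined inverse-strongly-monotone vector fields and proposed the Mann-type splitting method
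$$w_n=\exp_{p_n}(-\lambda_nA(p_n)),\qquad q_n=J^B_{\lambda_n}(w_n),\qquad p_{n+1}=\exp_{p_n}\big((1-\gamma_n)\log_{p_n}q_n\big),\tag{2}$$
where $\log_p=\exp_p^{-1}$. Their Theorem 2 asserts convergence for arbitrary steps $0<\hat\lambda\le\lambda_n\le2\alpha$. Its proof uses nonexpansiveness of the forward step, which is derived from the inequality in [6, Remark 2]. That inequality is linear in an arbitrary tangent vector. It therefore amounts to the identity $\log_pq=\log_pr+\mathrm P_{p,r}\log_rq$, which fails in curved spaces; see [7] for related pitfalls.

Foglia and Colao [8] observed that a forward step can be expansive in the hyperbolic plane. Ghirardelli, Owren and Celledoni [9] recovered nonexpansiveness in constant negative curvature under invertibility assumptions on $\nabla A$. For $B=0$, fixed steps have been analysed for strongly monotone fields [10] and for gradients [11]. For composite convex minimization, Bergmann et al. [12] proved an $O(1/n)$ rate whose constant involves the curvature and the diameter of a sublevel set. For projected gradients, see also [13]. None of these results covers (1) with merely monotone fields that are not gradients or subdifferentials.

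This leaves the following question. *Does a step rule of the form $\lambda\le c\alpha$, which knows neither the curvature nor the distance to a solution, survive the loss of nonexpansiveness?*

We show that it does on every symmetric Hadamard manifold, including the matrix cone of [6, Example 3], with $c$ depending only on the dimension. We assume that $A$ and the resolvents of $B$ are defined on the whole manifold, and that the steps are bounded away from zero and have square-summable increments. The last assumption cannot be dropped, so [6, Theorem 2] is false as stated.

The proof replaces the squared distance to a solution $x$ by the mean of the squared distances to the two points $\exp_x(\pm\lambda A(x))$. The remaining errors are absorbed by extra monotonicity that curvature forces on $A$. Several ingredients have precedents. Criscitiello and Boumal [14, Propositions 13 and 55] showed that curvature restricts smooth convex functions on hyperbolic space. Uniform third-derivative bounds for the squared distance between matrices appear in [15]. Lyapunov functions that change with the iteration are familiar from variable metric methods [16], and instability caused by switching is classical in control theory [17].

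Section 2 collects geometric facts. Section 3 sets up the problem and proves the main estimates, and Section 4 contains the convergence theorem. Applications follow in Section 5 and the counterexample in Section 6.

## 2 Preliminaries

Let $M$ be a finite-dimensional Hadamard manifold. We write $|\cdot|$ for the norm of a vector, $\|\cdot\|$ for the operator norm, and $\mathrm P_{q,p}$ for parallel transport along the geodesic from $p$ to $q$. Put $h_x=\frac12d^2(\cdot,x)$.

**Proposition 1** ([18]). *The function $h_x$ is smooth, $\operatorname{grad}h_x(p)=-\log_px$, and $\operatorname{Hess}h_x\ge I$. Each map $\log_p$ is $1$-Lipschitz, and*
$$d^2(p,q)\le\langle\log_pr,\log_pq\rangle+\langle\log_qr,\log_qp\rangle.\tag{3}$$

The manifold is *symmetric* if the geodesic reflection in each point is an isometry. For $\xi\in T_pM$, let $D_\xi$ be the nonnegative square root of the operator $v\mapsto-R(v,\xi)\xi$. It does not change when the metric is multiplied by a constant. Define
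$$\Theta(t)=t\coth t,\qquad\varphi(t)=\min\{t^2,|t|^{1/2}\},\qquad N_\xi(v)=|\varphi(D_\xi)v|.$$
Let $\mathbb S^k$ be the space of real symmetric $k\times k$ matrices. The positive definite cone $\mathbb S^k_{++}$ carries the metric $\langle U,V\rangle_X=\operatorname{tr}(X^{-1}UX^{-1}V)$.

**Proposition 2** ([19, 20]). *Let $M$ be a symmetric Hadamard manifold.*

(i) *Parallel transport preserves $R$. In a parallel frame, the Jacobi fields along $\exp_p(s\xi)$ are $\cosh(sD_\xi)Y(0)+D_\xi^{-1}\sinh(sD_\xi)Y'(0)$. Moreover, $\operatorname{Hess}h_x(p)=\Theta(D_{\log_px})$.*

(ii) *The reflection in the midpoint of $p$ and $q$ interchanges them and has differential $-\mathrm P_{q,p}$ at $p$.*

(iii) *The curvature operator is negative semidefinite. Hence $|\langle R(\xi,u)v,\zeta\rangle|\le|D_\xi u|\,|D_\zeta v|$.*

(iv) *For $\nu\in T_pM$ there is a Killing field $X$ with $X(p)=\nu$ and $\nabla X(p)=0$. It satisfies $\nabla_\xi(\nabla X)=R(\xi,X)$.*

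(v) *Each nonzero eigenvalue of $D_v$, $v\in T_pM$, equals $\kappa|\langle v,H\rangle|$ for a unit vector $H$ tangent at $p$ to a complete totally geodesic plane of curvature $-\kappa^2$. Here $\kappa H$ is dual to a restricted root.*

(vi) *$M$ is a product of a Euclidean space and irreducible factors of negative Ricci curvature. After rescaling, each of the latter is a totally geodesic submanifold of some $\mathbb S^k_{++}$. Up to scale, there are finitely many such factors in each dimension.*

At the identity of $\mathbb S^k_{++}$ we have $\exp_Iv=e^v$ and $D_\xi=\frac12|\operatorname{ad}\xi|$. For diagonal $\xi$, this operator multiplies the entry $v_{ij}$ by $|\xi_i-\xi_j|/2$.

A Lipschitz function on $\mathbb R$ acts on self-adjoint operators as a Lipschitz map for the Hilbert–Schmidt norm [21, Lemma VII.5.5]. The functions $\Theta$ and $\varphi$ are even and Lipschitz, and $\log_y$ is $1$-Lipschitz. Thus, on $\mathbb S^k_{++}$,
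$$\|\operatorname{Hess}h_z(y)-\operatorname{Hess}h_{z'}(y)\|\le C\,d(z,z'),\qquad|N_\xi(v)-N_{\xi'}(v)|\le C|v|\,|\xi-\xi'|.\tag{4}$$
Throughout, $C$ denotes positive constants that depend only on the dimension.

## 3 Problem formulations

From now on, $M$ is a symmetric Hadamard manifold.

**Definition 1** ([4, 5]). A multivalued vector field $B$ is *monotone* if $\langle u,\log_pq\rangle+\langle v,\log_qp\rangle\le0$ whenever $u\in B(p)$ and $v\in B(q)$. Its *resolvent* is defined by
$$q=J^B_\lambda(w)\iff\log_qw\in\lambda B(q).$$

Resolvents of monotone fields are single-valued and nonexpansive [5]. We assume that they are defined on all of $M$ for every $\lambda>0$. The graph of $B$ is then closed, because $u\in B(q)$ means $q=J^B_1(\exp_qu)$. The assumption holds for subdifferentials of proper lower semicontinuous convex functions. It also holds for maximal monotone fields with domain $M$, including continuous monotone fields [4, 5]. See [22] for its relation to maximality.

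**Definition 2** ([6]). A vector field $A$ on $M$ is *$\alpha$-inverse-strongly-monotone*, $\alpha>0$, if
$$\mu(p,q):=-\langle A(p),\log_pq\rangle-\langle A(q),\log_qp\rangle\ge\alpha|A(p)-\mathrm P_{p,q}A(q)|^2\qquad(p,q\in M).$$

Such a field is $1/\alpha$-Lipschitz. We seek a *singularity* of $A+B$, that is, a solution of (1).

### 3.1 Inverse-strongly-monotone vector fields

For smooth $A$, put $T=\nabla A$. Differentiating and integrating along geodesics shows that Definition 2 is equivalent to $\langle Tv,v\rangle\ge\alpha|Tv|^2$. This says that $\|I-2\alpha T\|\le1$, so it also holds for $T^*$.

The fields satisfying Definition 2 form a closed convex set that is invariant under isometries. Convolution over the transitive isometry group therefore approximates $A$ locally uniformly by smooth fields with the same $\alpha$. In the next two proofs we may assume that $A$ is smooth and, replacing it by $\alpha A$, that $\alpha=1$.

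**Lemma 1.** *If $A$ is $\alpha$-inverse-strongly-monotone on $M$, then $\|D_{A(p)}\|\le1/\alpha$ for all $p$.*

*Proof.* The tangential part of $A$ along a totally geodesic submanifold again satisfies Definition 2. By Proposition 2(v), it suffices to prove $\kappa|A(p)|\le1$ on a plane of curvature $-\kappa^2$.

Take polar coordinates $(r,\theta)$ about $p$, with $\theta=0$ in the direction of $A(p)$. Write $A=u\,\partial_r+v\,e_\theta$ in the orthonormal polar frame. Monotonicity gives $u\ge|A(p)|\cos\theta$, and the Lipschitz bound gives $|v|\le|A(p)|+r$. Also,
$$1\ge\langle Te_\theta,e_\theta\rangle=\kappa u\coth\kappa r+\frac{\kappa\,\partial_\theta v}{\sinh\kappa r}.$$
Integrate over $|\theta|\le\theta_0<\pi/2$ and let $r\to\infty$. We obtain $\kappa|A(p)|\sin\theta_0\le\theta_0$. Now let $\theta_0\to0$. ∎

**Lemma 2.** *If $A$ is $\alpha$-inverse-strongly-monotone on $M$, then for all $p,q$,*
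$$N_{\log_pq}(A(p))^2\le C\mu(p,q)/\alpha.$$

*Proof.* Put $\xi=\log_pq$, $\chi(s)=\exp_p(s\xi)$, $D=D_\xi$ and $\mu=\mu(p,q)$. Use a parallel frame along $\chi$. Since $\langle A(\chi(s)),\xi\rangle$ is nondecreasing,
$$|A(\chi(s))-A(p)|^2\le\mu(p,\chi(s))\le s\mu\qquad(0\le s\le1).\tag{5}$$
Let $\Pi$ be the spectral projection of $D$ for $[0,1]$. We first prove that
$$|D^2\Pi A(p)|^2\le C\mu\tag{6}$$
with an absolute constant.

Take a unit vector $\nu$ in the range of $\Pi$, and let $X$ be the Killing field of Proposition 2(iv). Let $\chi_t$ be the image of $\chi$ under the flow of $X$, and put $Y=X\circ\chi_t$. At $t=0$ we have $Y=\cosh(sD)\nu$. The flow consists of isometries preserving $X$. Hence, for all $t$ and $s\in[0,1]$, the vectors $Y$, $Y'$, $Y''$ and $D_{\dot\chi_t}Y$ have norm at most $2$.

With $\psi(s)=s^2(1-s)^2$, define
$$\sigma(t)=\int_0^1\psi\langle T\dot\chi_t,\dot\chi_t\rangle\,ds=-\int_0^1\psi'\langle A,\dot\chi_t\rangle\,ds,\qquad\tau(t)=\int_0^1\psi\langle A,Y''\rangle\,ds.$$
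Then $\sigma\ge0$ and $\sigma(0)\le\mu$. Differentiating the second expression for $\sigma$ and integrating by parts gives
$$\sigma'=\tau-\int_0^1\psi'\langle Y,T^*\dot\chi_t\rangle\,ds+\int_0^1\psi\langle T\dot\chi_t,Y'\rangle\,ds.$$
Both $|T\dot\chi_t|^2$ and $|T^*\dot\chi_t|^2$ are at most $\langle T\dot\chi_t,\dot\chi_t\rangle$, and $|\psi'|\le2\sqrt\psi$. Thus $\sigma'\le\tau+C\sqrt\sigma$.

The vector $Y''$ is carried by the flow, so $\nabla_tY''=\nabla_{Y''}X$. Along $\chi_t$ we have $\nabla X=\int_0^sR(\dot\chi_t,Y)$ in a parallel frame. Proposition 2(iii) and Lemma 1 give $|\langle A,\nabla_{Y''}X\rangle|\le4$. Together with $\|T\|\le1$, this shows that $|\tau'|\le C$.

Replacing $\nu$ by $-\nu$ if necessary, write $\tau(0)=-\tau_0\le0$. Then $\tau\le-\tau_0/2$ on $[0,\tau_0/(2C)]$. If $C\sqrt{\sigma(0)}<\tau_0/4$, then $\sigma'\le-\tau_0/4$ throughout this interval, and $\sigma\ge0$ forces $\sigma(0)\ge\tau_0^2/(8C)$. In either case, after enlarging $C$, we have $\tau_0^2\le C\mu$.

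By (5), replacing $A(\chi(s))$ by $A(p)$ changes $\tau(0)$ by at most $C\sqrt\mu$. Therefore
$$|\langle\Lambda D^2\Pi A(p),\nu\rangle|\le C\sqrt\mu,\qquad\Lambda=\int_0^1\psi(s)\cosh(sD)\,ds\ge\tfrac1{30}I.$$
As $\nu$ was arbitrary, (6) follows.

Finally, let $t>1$ be an eigenvalue of $D$, and let $A_t$ be the component of $A(p)$ in its eigenspace. Apply (6) to $p$ and $\chi(1/t)$, whose operator is $D/t$. By (5), $t|A_t|^2\le C\mu$. Summing over the eigenvalues and adding (6) proves the lemma. ∎

### 3.2 The defect in the law of cosines

For $v,\xi\in T_yM$, put
$$E(v,\xi)=\tfrac12d^2(\exp_yv,\exp_y\xi)-\tfrac12|v-\xi|^2.$$
By Proposition 1, $E\ge0$, and $t\mapsto E(tv,\xi)$ is convex and vanishes at $0$. We need estimates that are uniform in $\xi$.

In this subsection $M=\mathbb S^k_{++}$. By homogeneity, take $y=I$ and $\xi$ diagonal with nondecreasing entries. Cut these entries into *clusters* at all gaps greater than $2$. Each cluster has diameter at most $2k$. Write $v=v^d+v^o$ for the corresponding block diagonal and off-diagonal parts. With $N=N_\xi$, we have
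$$|v^o|\le N(v^o)\le N(v),\qquad|D_\xi^2v^d|\le CN(v).\tag{7}$$
We abbreviate $E(v,\xi)$ to $E(v)$.

**Lemma 3.** *There is $\varepsilon_0>0$, depending only on $k$, such that for all $\xi$ and $|v|\le\varepsilon_0$,*
$$0\le E(v)-E(v^d)\le CN(v)^2.$$

*Proof.* Comparing second derivatives gives
$$\frac{t^2}2=\int_{\mathbb R}\Big[\log(1+e^{t-u})-\log(1+e^{-u})-\frac t{1+e^u}\Big]du.$$
Sum this over the logarithms $t$ of the eigenvalues of $e^{-\xi}e^{sv}$. The left side becomes $\frac12d^2(e^{sv},e^\xi)$. The integrand becomes $\log\det(e^{sv}+e^{u+\xi})$ plus an affine function of $s$. Taylor's formula in $s$ yields
$$E(v)+\tfrac12\operatorname{tr}v^2=\int_0^1(1-s)\int_{\mathbb R}\operatorname{tr}\big[(e^{sv}+e^{u+\xi})^{-1}v\,(e^{-sv}+e^{-u-\xi})^{-1}v\big]\,du\,ds.\tag{8}$$
For $|v|<2/5$, differentiation under the integral is justified by the following bound, which also holds for complex symmetric $v$.

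Put $Q=(I+e^{u+\xi})^{-1}$. Since $\|e^{\pm sv}-I\|\le1/2$, we can write
$$(e^{sv}+e^{u+\xi})^{-1}=Q^{1/2}KQ^{1/2},\qquad(e^{-sv}+e^{-u-\xi})^{-1}=(I-Q)^{1/2}K'(I-Q)^{1/2},$$
with $\|K\|,\|K'\|\le2$. The trace in (8) thus has modulus at most $4|Q^{1/2}v(I-Q)^{1/2}|^2$. Entrywise integration gives
$$\int_{\mathbb R}|Q^{1/2}v(I-Q)^{1/2}|^2du=\sum_{i,j}\Theta\Big(\frac{\xi_i-\xi_j}2\Big)|v_{ij}|^2=:|v|_\xi^2.$$
So $E$ extends holomorphically to $|v|<2/5$, and $|E(v)|\le3|v|^2_\xi$ there.

Let $g(v)=E(v)-E(v^d)$, where $v$ is complex, $|v|\le1/5$ and $v^o\ne0$. The function $E$ is invariant under conjugation by diagonal sign matrices that are constant on clusters. These conjugations fix $v^d$ and average $v^o$ to zero. Hence $z\mapsto g(v^d+zv^o)$ vanishes to second order at $0$.

On the disc $|z|\le1/(5|v^o|)$, this function is bounded by $6|v^d|_\xi^2+3|z|^2|v^o|^2_\xi$, and $|v^d|_\xi\le C$. Dividing by $z^2$ and applying the maximum principle gives
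$$|g(v)|\le C|v^o|_\xi^2.$$
Since $\Theta(t)\le2t$ for $t\ge1$, this proves the upper bound.

Now let $v$ be real. The function $z^{-2}g(zv)$ is holomorphic and bounded by $C|v^o|_\xi^2$ on $|z|\le1/(5|v|)$. Its value at $0$ is
$$\tfrac12\big(|v^o|_\xi^2-|v^o|^2\big)\ge\tfrac12(1-\tanh1)|v^o|_\xi^2\ge\tfrac1{10}|v^o|^2_\xi.$$
By the Schwarz lemma, $g(v)\ge(\frac1{10}-C|v|)|v^o|_\xi^2$. This is nonnegative for small $|v|$. ∎

We also need the vector
$$Z(b,\xi)=\tfrac12\big[\log(e^{-\xi/2}e^be^{-\xi/2})-\log(e^{-\xi/2}e^{-b}e^{-\xi/2})\big]-b.$$
With $p=e^\xi$, it equals $\frac12\mathrm P_{I,p}(\log_pe^b-\log_pe^{-b})-b$.

**Lemma 4.** *There is $\varepsilon_1>0$, depending only on $k$, such that for all $\xi,v\in\mathbb S^k$ and $|a|,|b|\le\varepsilon_1$:*

(i) $|Z(b,\xi)|\le CN(b)$;

(ii) $E(b)\le CN(b)\big(|b|+N(b)\big)$;

(iii) $E(a)-E(b)\le C\big(|a-b|^2+N(a)^2+N(b)^2\big)$;

(iv) $E(v)-E(b)\ge-\frac1{20}|v-b|^2-CN(b)^2$.

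*Proof.* Let $\mathcal F(v,\xi)$ be either $Z(v,\xi)$ or $\nabla_vE(v,\xi)$, in any matrix size up to $k$. Both maps are smooth, equivariant under orthogonal conjugation, and compatible with direct sums. They are unchanged when a multiple of $I$ is added to $\xi$.

Both maps also vanish to second order at $\xi=0$. For $\nabla_vE$, this follows from $E\ge0=E(v,0)$. For $Z$, the value at $\xi=0$ is zero, and the derivative is $\frac12(\Theta(D_{-v})-\Theta(D_v))=0$.

We claim that if $|v|\le1$ and the spectrum of $\xi$ has diameter $\delta\le2k$, then
$$|\mathcal F(v,\xi)|\le C|D_\xi^2v|.\tag{9}$$
Use induction on the matrix size, and shift the spectrum into $[0,\delta]$. If $\delta=0$, then $\mathcal F=0$. Otherwise, split the spectrum at its largest gap, which is at least $\delta/k$. Let $v'$ be the resulting block diagonal part of $v$. Compactness and the second-order vanishing give $\|\partial_v\mathcal F\|\le C\delta^2$. Hence
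$$|\mathcal F(v,\xi)-\mathcal F(v',\xi)|\le C\delta^2|v-v'|\le C|D_\xi^2(v-v')|.$$
The induction hypothesis applies to the two blocks of $v'$, and (9) follows.

For arbitrary $\xi$, apply (9) to each cluster. By (7),
$$|Z(b^d,\xi)|+|\nabla E(b^d)|\le CN(b).\tag{10}$$
Since $\log_p$ is $1$-Lipschitz, $|Z(b,\xi)-Z(b^d,\xi)|\le C|b^o|$. This proves (i). Convexity along rays gives $E(b^d)\le\langle\nabla E(b^d),b^d\rangle$, so (ii) follows from (10) and Lemma 3.

On block diagonal matrices in the unit ball, the derivatives of $E$ up to order three are bounded independently of $\xi$. Indeed, each cluster can be shifted into $[0,2k]$. The Hessian at $0$ is $\Theta(D_\xi)-I\ge0$. Choose $\varepsilon_1\le\varepsilon_0/2$ so that the restricted Hessian lies between $-\frac1{20}I$ and $CI$ on the ball of radius $2\varepsilon_1$. For $v$ in that ball, (10) gives
$$-CN(b)|v-b|-\tfrac1{40}|v-b|^2\le E(v^d)-E(b^d)\le CN(b)|v-b|+C|v-b|^2.$$
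With Lemma 3 and Young's inequality, this proves (iii), and (iv) for $|v|\le2\varepsilon_1$.

If $|v|>2\varepsilon_1$, then $|b|\le|v-b|$. In this case (iv) follows from (ii) and $E(v)\ge0$. ∎

### 3.3 A substitute for nonexpansiveness

We return to a general symmetric Hadamard manifold. For $b\in T_xM$, put $z_\pm=\exp_x(\pm b)$ and define the convex function
$$V_b=\tfrac12(h_{z_+}+h_{z_-})-\tfrac12|b|^2.$$

**Lemma 5.** *There is $\varepsilon>0$, depending only on $\dim M$, with the following property. Let $x,p,q\in M$, and let $a\in T_pM$ and $b\in T_xM$ satisfy $\|D_a\|,\|D_b\|\le\varepsilon$. Put $w=\exp_pa$ and*
$$F(y)=\langle\log_yw,\log_yx\rangle+\langle b,\log_xy\rangle,\tag{11}$$
$$\beta=N_{\log_xp}(b),\qquad e^2=|a-\mathrm P_{p,x}b|^2+N_{\log_px}(a)^2+\beta^2.$$
*Then:*

(i) $h_x\le V_b\le2h_x$, *and* $V_b(p)-h_x(p)\le C\beta(|b|+\beta)$;

(ii) $|\log_qw-\mathrm P_{q,p}a|\le\frac32d(p,q)$;

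(iii) $V_b(q)-V_b(p)\le F(q)-F(p)-\frac14d^2(p,q)+Ce^2$.

*Proof.* The conclusions are preserved by rescaling, products, and passage to totally geodesic submanifolds. In Euclidean space they hold for all $a,b$, because $V_b=h_x$ and
$$(F-V_b)(q)-(F-V_b)(p)=\tfrac12|q-p|^2+\langle b-a,q-p\rangle.$$
On each rescaled irreducible factor in Proposition 2(vi), negative Ricci curvature gives $|v|\le C\|D_v\|$. It therefore suffices to treat $M=\mathbb S^k_{++}$ with $|a|,|b|\le\varepsilon\le\varepsilon_1$. The constants $C$ below do not depend on $\varepsilon$. Write $\Delta=d(p,q)$.

We have $V_b(p)-h_x(p)=\frac12[E(b,\log_xp)+E(-b,\log_xp)]$. This is nonnegative, and Lemma 4(ii) gives the second assertion of (i). The function $V_b-h_x$ vanishes with its gradient at $x$. By (4), its Hessian has norm at most $C\varepsilon$. This completes (i) for small $\varepsilon$.

Along the geodesic $\chi:[0,1]\to M$ from $p$ to $q$, we have $(\operatorname{Hess}h_p)\dot\chi=\dot\chi$. By (4), $|(\operatorname{Hess}h_w)\dot\chi-\dot\chi|\le C\varepsilon\Delta$. Integration gives (ii).

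For (iii), write $v_y=\log_yw$, $\xi_y=\log_yx$ and $b_y=\mathrm P_{y,x}b$. The reflection in the midpoint of $x$ and $y$ sends $\exp_yb_y$ to $z_-$ and $x$ to $y$. Therefore
$$E(v_y,\xi_y)=h_x(w)-\tfrac12|v_y-\xi_y|^2,\qquad E(b_y,\xi_y)=h_{z_-}(y)-\tfrac12|b+\log_xy|^2.$$
Subtracting and expanding the squares gives the exact identity
$$(F-V_b)(y)=G(y)+E(v_y,\xi_y)-E(b_y,\xi_y)-h_x(w),\qquad G=h_w+\tfrac12(h_{z_-}-h_{z_+}).\tag{12}$$

Put $\beta_y=N_{\log_xy}(b)=N_{\xi_y}(b_y)$. Lemma 4(i) and (4) give
$$|\operatorname{grad}G(y)-(b_y-v_y)|\le C\beta_y,\qquad\beta_q\le e+C\varepsilon\Delta.$$
In particular, $|\operatorname{grad}G(p)|\le Ce$. As in the proof of (ii), $|(\operatorname{Hess}G)\dot\chi-\dot\chi|\le C\varepsilon\Delta$. Consequently,
$$G(q)-G(p)\ge(\tfrac12-C\varepsilon)\Delta^2-Ce\Delta,\qquad|v_q-b_q|\le(1+C\varepsilon)\Delta+Ce.$$
Now use Lemma 4(iii) at $p$ and Lemma 4(iv) at $q$ in (12). Since $Ce\Delta\le\frac1{10}\Delta^2+Ce^2$, with a larger $C$ on the right, we get
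$$(F-V_b)(q)-(F-V_b)(p)\ge\Big(\tfrac12-\tfrac1{10}-\tfrac1{10}(1+C\varepsilon)^2-C\varepsilon\Big)\Delta^2-Ce^2.$$
For small $\varepsilon$, the coefficient of $\Delta^2$ is at least $1/4$. ∎

## 4 Mann-type splitting method

**Theorem 1.** *For each $m$ there is $c=c(m)\in(0,\frac12]$ with the following property. Let $M$ be a symmetric Hadamard manifold of dimension $m$. Let $A$ be $\alpha$-inverse-strongly-monotone on $M$, and let $B$ be monotone with everywhere defined resolvents. Suppose that $S=(A+B)^{-1}(\mathbf 0)\ne\emptyset$. Generate $\{p_n\}$ and $\{q_n\}$ by (2) from any $p_0\in M$, where*

(i) $0\le\gamma_n\le\bar\gamma<1$;

(ii) $0<\hat\lambda\le\lambda_n\le c\alpha$;

(iii) $\sum_n(\lambda_{n+1}-\lambda_n)^2<\infty$.

*Then $\{p_n\}$ converges to a point of $S$. If $\lambda_n\equiv\lambda$, then for all $x\in S$ and $n\ge1$,*
$$d(p_n,x)\le\sqrt2\,d(p_0,x),\qquad\min_{0\le j<n}\operatorname{dist}\big(\mathbf 0,(A+B)(q_j)\big)\le\frac{4\,d(p_0,x)}{\lambda\sqrt{(1-\bar\gamma)n}}.\tag{13}$$

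*Proof.* Take $c\le\min\{\varepsilon/2,1/2\}$, with $\varepsilon$ from Lemma 5. Fix $x\in S$ and write
$$V^\lambda=V_{-\lambda A(x)},\qquad\Delta_n=d(p_n,q_n),\qquad\mu_n=\mu(p_n,x).$$
By Lemma 1, we may apply Lemma 5 with $p=p_n$, $q=q_n$, $a=-\lambda_nA(p_n)$ and $b=-\lambda_nA(x)$. Denote the function (11) by $F_n$.

Then $F_n(p_n)=\lambda_n\mu_n$. Also $F_n(q_n)\le0$, since $\log_{q_n}w_n\in\lambda_nB(q_n)$ and $b\in\lambda_nB(x)$. Definition 2 and Lemma 2, applied at both ends of the segment from $x$ to $p_n$, give $e^2\le C\lambda_n^2\mu_n/\alpha$. After decreasing $c$ in terms of $m$ alone, Lemma 5(iii) becomes
$$V^{\lambda_n}(q_n)\le V^{\lambda_n}(p_n)-\tfrac14\Delta_n^2-\tfrac12\lambda_n\mu_n+F_n(q_n).\tag{14}$$
Put $\theta=1-\bar\gamma$. Convexity of $V^{\lambda_n}$ yields
$$V^{\lambda_n}(p_{n+1})\le V^{\lambda_n}(p_n)-\theta\big(\tfrac14\Delta_n^2+\tfrac12\lambda_n\mu_n\big).\tag{15}$$

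The vector $r_n=A(q_n)+\lambda_n^{-1}\log_{q_n}w_n$ belongs to $(A+B)(q_n)$. By Lemma 5(ii) and the Lipschitz bound for $A$,
$$|r_n|\le\Big(\frac3{2\lambda_n}+\frac1\alpha\Big)\Delta_n\le\frac{2\Delta_n}{\lambda_n}.\tag{16}$$
For a constant step, (13) follows by summing (15) and using (16) and $h_x\le V^\lambda\le2h_x$.

For variable steps, consider the function $t\mapsto V^t(p_n)-h_x(p_n)$. It is convex, nonnegative and zero at $0$. Its Lipschitz constant on $[0,c\alpha]$ is therefore at most its value at $2c\alpha$ divided by $c\alpha$. By Lemmas 5(i) and 2, there is $K$ independent of $n$ such that
$$|V^{\lambda_n}(p_n)-V^{\lambda_{n-1}}(p_n)|\le K\delta_n(\sqrt{\mu_n}+\mu_n),\qquad\delta_n=|\lambda_n-\lambda_{n-1}|.$$
For large $n$ we have $K\delta_n\le\theta\hat\lambda/4$. Moreover,
$$K\delta_n\sqrt{\mu_n}\le\frac{\theta\hat\lambda}4\mu_n+\frac{K^2\delta_n^2}{\theta\hat\lambda}.$$
Hence $u_n=V^{\lambda_{n-1}}(p_n)$ eventually satisfies
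$$u_{n+1}\le u_n-\frac\theta4\Delta_n^2+\frac{K^2\delta_n^2}{\theta\hat\lambda}.$$

By condition (iii), $\{u_n\}$ converges and $\Delta_n\to0$. Since $u_n\ge h_x(p_n)$, the sequence $\{p_n\}$ has a cluster point $y$. By (16) and closedness of the graph of $B$, we have $y\in S$.

Repeat the argument with $x=y$. The convergent sequence $\{u_n\}$ satisfies $h_y(p_n)\le u_n\le2h_y(p_n)$, so its limit is zero. Thus $p_n\to y$. ∎

**Remark 1.** On real hyperbolic spaces, $c$ can be taken to be an absolute constant. In Lemma 2, the operator $D$ has only one nonzero eigenvalue. In Lemma 5, all points lie in a totally geodesic subspace of dimension at most four.

**Example 1.** On $\mathbb S^k_{++}$, let $f(X)=\log\det(X+I)-\frac12\log\det X$. By the computation leading to (8), its Hessian is $|Q^{1/2}v(I-Q)^{1/2}|^2$ in a suitable frame, with $0<Q<I$. Thus $0<\operatorname{Hess}f\le\frac12I$. For any smooth compactly supported field $U$ and sufficiently small $t\ne0$, the field $\operatorname{grad}f+tU$ is $1$-inverse-strongly-monotone. It is a gradient only if $U$ is one.

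## 5 Applications

In this section $M$ is symmetric and $c$ is the constant of Theorem 1.

### 5.1 Convex minimization problems

**Theorem 2.** *Let $f\in C^2(M)$ satisfy $0\le\operatorname{Hess}f\le LI$ on $M$, with $L>0$. Let $g$ be proper, lower semicontinuous and geodesically convex, and suppose that $\Phi=f+g$ has a minimizer $x$. Take $A=\operatorname{grad}f$, $B=\partial g$ and $\alpha=1/L$. Under conditions* (i)–(iii) *of Theorem 1, the method (2) converges to a minimizer. If $\gamma_n\equiv0$ and $\lambda_n\equiv\lambda\le c/L$, then*
$$\Phi(p_n)-\Phi(x)\le\frac{2\,d^2(p_0,x)}{\lambda n}\qquad(n\ge1).$$

*Proof.* The operator $T=\operatorname{Hess}f$ satisfies $\langle Tv,v\rangle\ge|Tv|^2/L$, and the singularities of $A+B$ are the minimizers of $\Phi$. Theorem 1 gives convergence.

For the rate, write $\Phi-\Phi(x)=\delta_f+\delta_g$, where
$$\delta_f(y)=f(y)-f(x)-\langle A(x),\log_xy\rangle,\qquad\delta_g(y)=g(y)-g(x)+\langle A(x),\log_xy\rangle.$$
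The subgradient inequalities give $0\le\delta_f(p_n)\le\mu_n$, $\delta_g\ge0$, and $F_n(q_n)\le-\lambda\delta_g(q_n)$. Summing (14) with $q_n=p_{n+1}$, we obtain
$$\sum_{n\ge1}\big(\Phi(p_n)-\Phi(x)\big)\le2d^2(p_0,x)/\lambda.$$
The Hessian bound, the subgradient inequality at $q_n$, and (3) give $\Phi(q_n)\le\Phi(p_n)-(\lambda^{-1}-L/2)\Delta_n^2$. The terms of the series are therefore nonincreasing, which proves the rate. ∎

Compared with [12, Theorem 4.6], this bound has no curvature factor and needs no bounded sublevel set. It does require symmetry, a global Hessian bound, and a smaller step.

### 5.2 Variational inequalities

**Theorem 3.** *Let $\Gamma\subseteq M$ be closed and geodesically convex, and let $A$ be $\alpha$-inverse-strongly-monotone on $M$. Suppose that the problem*
$$x\in\Gamma,\qquad\langle A(x),\log_xy\rangle\ge0\quad\text{for all }y\in\Gamma$$
*has a solution. Replace $J^B_{\lambda_n}$ in (2) by the metric projection onto $\Gamma$. Under conditions* (i)–(iii) *of Theorem 1, $\{p_n\}$ converges to a solution.*

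*Proof.* Apply Theorem 1 to the normal cone field of $\Gamma$. This field is monotone, and each of its resolvents is the metric projection. ∎

## 6 A counterexample for varying steps

Condition (iii) has no counterpart in the Hilbert space theorem. It cannot be removed here, however small the steps are.

**Theorem 4.** *Let $\alpha>0$, $\gamma\in[0,1)$ and $0<\lambda'<\lambda''$. On the hyperbolic plane of curvature $-1$, there are a smooth $\alpha$-inverse-strongly-monotone field $A$ and a smooth maximal monotone field $B$ such that:*

(i) *$A+B$ has exactly one singularity $x$;*

(ii) *for every $p_0\ne x$, there are steps $\lambda_n\in\{\lambda',\lambda''\}$ for which (2), with $\gamma_n\equiv\gamma$, does not converge.*

*Proof.* **Step 1: the fields.** Fix points $o,x$ with $d(o,x)=1$. Let $\Psi$ be smooth and convex, equal to $\cosh$ on $[0,2]$ and affine on $[3,\infty)$. Then $f_0=\Psi(d(\cdot,o))$ is convex with bounded Hessian. Within distance $1$ of $x$, its Hessian is $\cosh d(\cdot,o)\,I$.

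Fix a smooth nonincreasing function $\vartheta$, equal to $1$ near $0$ and to $0$ on $[1,\infty)$. For $\omega,\rho\in(0,1)$, put
$$f=f_0-(\cosh1-\omega^2)\int_0^{d(\cdot,x)}\vartheta(t/\rho)\sinh t\,dt.$$
The Hessian of the integral vanishes outside the ball of radius $\rho$ about $x$. Inside the ball, it lies between $-CI$ and $(\cosh\rho)I$.

Choose $\rho$ so small that $\cosh(1-\rho)\ge(\cosh1-\omega^2)\cosh\rho$. Then $0\le\operatorname{Hess}f\le LI$ with $L$ independent of $\omega$. Moreover, $\operatorname{Hess}f(x)=\omega^2I$ and $|\operatorname{grad}f(x)|=\sinh1$.

Put $\alpha'=\max\{\alpha,2\lambda''\}$ and $A=\operatorname{grad}f/(L\alpha')$. This field is $\alpha'$-inverse-strongly-monotone, and $s=|A(x)|>0$ does not depend on $\omega$. Let $B$ be the Killing field with $B(x)=-A(x)$ and $\nabla B(x)=\omega\mathsf J$, where $\mathsf J$ is rotation by $\pi/2$. A Killing field is continuous and monotone, hence maximal monotone. Since $\mu(x,y)>0$ for $y\ne x$, assertion (i) holds.

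**Step 2: the iterates never reach $x$.** Consider one step from $p\ne x$, with intermediate points $w,q$ and step size $\lambda\in\{\lambda',\lambda''\}$. Put $b=-\lambda A(x)$ and $u=\log_xw-b$. By (3), the function (11) satisfies
$$F(y)\ge d^2(x,y)-\langle u,\log_xy\rangle.$$
Since $F(p)=\lambda\mu(p,x)\le\frac12d^2(p,x)$, we get $\langle u,\log_xp\rangle>0$. In particular $u\ne0$. This implies $q\ne x$, because $q=x$ would give $\log_xw=\lambda B(x)=b$.

Now $F(q)\le0$ gives $\langle u,\log_xq\rangle>0$. Thus $x$ does not lie on the segment from $p$ to $q$.

**Step 3: switching repels from $x$.** Use an orthonormal basis of $T_xM$ beginning with $A(x)/s$, and put
$$K_\lambda=\operatorname{diag}\big(\lambda,\ s^{-1}\tanh\lambda s\big).$$
Differentiate the equation $\exp_q(\lambda B(q))=\exp_p(-\lambda A(p))$ at $p=q=x$. By Proposition 2(i) and the implicit function theorem, the derivative of $p\mapsto q$ is
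$$(I+\omega K_\lambda\mathsf J)^{-1}\big(I-K_\lambda\nabla A(x)\big).$$
One full step of (2) therefore has derivative $I-(1-\gamma)\omega K_\lambda\mathsf J+O(\omega^2)$.

Write
$$\hat K_\lambda=K_\lambda/\sqrt{\det K_\lambda}=\operatorname{diag}(k_\lambda,k_\lambda^{-1}),\qquad k_\lambda^2=\lambda s\coth\lambda s.$$
Then $(\hat K_\lambda\mathsf J)^2=-I$. Consider a block of $\lfloor\pi/(2(1-\gamma)\omega\sqrt{\det K_\lambda})\rfloor$ steps of size $\lambda$. As $\omega\to0$, its derivative at $x$ tends to $\exp(-\frac\pi2\hat K_\lambda\mathsf J)=-\hat K_\lambda\mathsf J$.

Composing a $\lambda'$-block and a $\lambda''$-block in the two possible orders gives two maps. Their derivatives at $x$ tend to
$$-\operatorname{diag}(r,r^{-1})\quad\text{and}\quad-\operatorname{diag}(r^{-1},r),\qquad r=k_{\lambda''}/k_{\lambda'}>1.$$
For every vector, one of these matrices multiplies its maximum norm by $r$. Fix $\omega$ sufficiently small. There is then a neighbourhood $U$ of $x$ such that, for each $p\in U\setminus\{x\}$, one of the two maps strictly increases $|\log_xp|_\infty$.

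Starting from $p_0$, apply such a map whenever the current point lies in $U$, and either map otherwise. Suppose that the resulting sequence converges. Then $d(p_n,q_n)\to0$, so its limit is a singularity and equals $x$. The positive numbers $|\log_xp_n|_\infty$ then eventually increase from one double block to the next, a contradiction. ∎

**Remark 2.** With $\gamma=1/2$ and $\lambda''\le2\alpha$, all hypotheses of [6, Theorem 2] are satisfied. In the same example, the forward step stretches vectors orthogonal to $A(x)$ by $\cosh\lambda s-O(\omega^2)>1$. Hence no positive step size makes the forward step nonexpansive for all $\alpha$-inverse-strongly-monotone fields on the hyperbolic plane.

## 7 Concluding remarks

On symmetric Hadamard manifolds, with $A$ and the resolvents of $B$ defined everywhere, the Mann-type splitting method admits a fixed step that depends only on $\alpha$ and the dimension. The Lyapunov function depends on the step size. This explains why steps with square-summable increments converge while switching can fail.

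We have not computed $c$, and we do not know whether it can be chosen independently of the dimension in higher rank. The proof does not cover nonsymmetric manifolds, or fields $A$ given only on a convex subset.
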